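# Merging under a general criterion of accuracy: A characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the criteria of forecast accuracy under which learnable sets of probability measures can be combined. I consider all criteria that tolerate postponed errors and the sampling error of an empirical frequency. Three properties of such a criterion are equivalent: countable unions of learnable sets are learnable; every Bayesian mixture over a learnable set learns almost every member; and acceptable errors remain acceptable when *dispersed* over later periods. A single prior combines a given countable family of priors under all criteria with these properties. It is their Bayesian average, with arbitrarily small weight on one additional hypothesis. Consequently, the characterization of Noguchi (2015) extends to every bound on the frequency of mistakes, whereas learning at a polynomial speed in almost all periods can be destroyed by adding one measure. I also answer Noguchi's open question about size: his canonical learnable sets are never shy, and weak merging is the most demanding criterion that admits a learnable set that is not shy.

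**Keywords.** Bayesian learning, weak merging, speed of learning, conditioning rules, dispersal, shyness.

**JEL classification.** C11, C73, D83.

## 1. Introduction

The theory of rational learning asks when a player's forecasts become accurate. Accuracy has been given several meanings. Kalai and Lehrer (1993) use merging in the sense of Blackwell and Dubins (1962). Kalai and Lehrer (1994) introduce weak merging, under which the errors of one period ahead forecasts vanish. Lehrer and Smorodinsky (1996) introduce almost weak merging, which allows exceptional periods of density zero. Sandroni and Smorodinsky (1999) study the speed at which errors vanish outside such periods.

Noguchi (2015) shows that a set of probability measures is learnable in the sense of weak merging if and only if it is eventually generated by countably many conditioning rules. A separate argument gives the corresponding result for almost weak merging. These theorems imply that countably many learnable sets can always be combined into one, so a forecaster never has to choose between theories of her environment. This is not a routine consequence of Bayes' rule. A prior can lose the weak merging property when it is averaged with another prior (Ryabko and Hutter 2007).

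This paper asks for which meanings of accuracy theories can be combined. A *criterion* is a set of acceptable error sequences that is closed under decreases and sums. It is *regular* if it tolerates postponed errors and accepts the rate $\sqrt{\log\log t/t}$ at which an empirical frequency converges. I show that, under a regular criterion, countable unions of learnable sets are learnable if and only if acceptable errors may be split into pieces and spread over later periods. The same condition is necessary and sufficient for Bayesian updating of a correct prior to learn whatever some forecaster could learn.

A simple example explains the condition. Suppose that a coin is fair except on rare, randomly drawn dates, when it is certain to land heads. The constant forecast $1/2$ is exactly right in almost all periods. A Bayesian who knows only how the dates were drawn raises every forecast slightly, so she is slightly wrong in every period. Updating has dispersed a few large errors into many small ones. If a criterion accepts the former and rejects the latter, then Bayesian learning fails, and no prior learns both these coins and their mixture. The main theorem says that this is the only obstruction.

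The positive part holds in a strong form. Given countably many priors, I construct one prior whose error sequence is, up to constants, bounded by a dispersal of the errors of any one of them plus a dispersal of $\sqrt{\log\log t/t}$. The construction does not refer to a criterion, and this rate cannot be lowered. Noguchi's three characterization theorems follow as special cases.

I also determine the size of learnable sets. Noguchi (2015, Section 6) proposes shyness, an infinite dimensional analogue of measure zero, as the test of smallness. He shows that a subset of his canonical learnable set is shy and leaves open whether the whole set is. It is not. More generally, all learnable sets are shy if and only if the criterion rejects some error sequence that tends to zero. This contrasts with the topological negligibility of weak merging studied by Miller and Sanchirico (1997).

In the literature on sequence prediction, Ryabko and Hutter (2007) and Ryabko (2020, Chapter 7) ask for which criteria Bayesian averaging preserves learning, and they examine particular criteria. Ryabko (2010) shows that countable mixtures suffice for total variation and for expected average relative entropy. My construction starts from a known device: one can forecast so that none of countably many continuous betting rules earns an unbounded profit. It is due to Levin (1976) and was developed as defensive forecasting by Vovk et al. (2005) and Chernov et al. (2010). Sandroni et al. (2003) give a related calibration result. The idea that forecasters who pass enough common tests must agree goes back to Dawid (1985); see also Kalai et al. (1999). The new steps are to bet separately on each size of disagreement, to convert the resulting inequalities into a dispersal, and to show that dispersal is unavoidable.

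Section 2 presents the model. Section 3 gives the characterization, and Section 4 carries it to repeated games. Section 5 treats the size of learnable sets. Section 6 concludes. The longer proofs are in the appendices.

## 2. Model

### 2.1 *Basic model and notation*

Let $S$ be a finite set of $q\ge2$ states, and fix two distinct states $s',s''$. Let $\Delta(S)$ be the set of distributions on $S$, with the maximum norm $\|\cdot\|$. A history of length $T$ is $h_T=(s_1,\dots,s_T)$, and $H$ is the set of finite histories, including the null history $h_0$. The history $h$ followed by $s$ is $h*s$. I write $1_A$ for the indicator of a set $A$, $1_s$ for the unit vector of state $s$, and $x_+$ for $\max\{x,0\}$.

A *conditional probability system* (CPS) is a map $f:H\to\Delta(S)$. It induces a probability measure $\mu_f$ on infinite histories. Conversely, each measure $\mu$ has a CPS $f_\mu$, which is unique on histories of positive probability. As in Noguchi (2015), a *prior* is identified with a CPS. The constant uniform CPS is denoted by $\bar u$.

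Along an infinite history, the *error sequence* $e(f,\mu)$ of a prior $f$ is
$$e_t(f,\mu):=\|f(h_{t-1})-f_\mu(h_{t-1})\|,\qquad t=1,2,\dots.$$

### 2.2 *Criteria*

**Definition 1.** A *criterion* is a set $\mathcal E$ of bounded nonnegative sequences, Borel in the product topology, that contains all finitely supported nonnegative sequences and satisfies the following conditions.

- (C1) If $x\in\mathcal E$ and $0\le y\le x$, then $y\in\mathcal E$.
- (C2) If $x,y\in\mathcal E$, then $x+y\in\mathcal E$.

Multiplication by a positive constant therefore does not affect membership in $\mathcal E$. In particular, the choice of norm on $\Delta(S)$ is immaterial.

**Definition 2.** A prior $f$ *$\mathcal E$-merges* with $\mu$ if $e(f,\mu)\in\mathcal E$, $\mu$-a.s. A set $M$ of probability measures is *$\mathcal E$-learnable* if some prior $\mathcal E$-merges with every $\mu\in M$.

### 2.3 *Postponement and dispersal*

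**Definition 3.** A *dispersal* is a nonnegative matrix $P=(P(t,\tau))_{t,\tau\ge1}$ whose row and column sums are at most 1 and that satisfies $P(t,\tau)=0$ for $\tau>t$. A *postponement* is a dispersal whose entries are 0 or 1.

Write $(Px)_t:=\sum_\tau P(t,\tau)x_\tau$. A postponement moves each error intact to a weakly later period, or deletes it. A dispersal may divide the error among several such periods. Convex combinations of dispersals are dispersals.

Define the decreasing sequence
$$\omega_t:=\sqrt{\log\log(t+15)/t}.$$

**Definition 4.** A criterion $\mathcal E$ is *regular* if the following conditions hold.

- (C3) $Qx\in\mathcal E$ for every $x\in\mathcal E$ and every postponement $Q$.
- (C4) $\omega\in\mathcal E$.

It is *closed under dispersal* if $Px\in\mathcal E$ for every $x\in\mathcal E$ and every dispersal $P$.

Condition (C3) expresses weak impatience. Condition (C4) says that the accuracy guaranteed for an empirical frequency by the law of the iterated logarithm counts as learning. All the following criteria are regular.

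**Example 1** (Mistake bounds). Let $G\ge1$ be nondecreasing, and require that
$$\#\{t\le T\mid x_t>\varepsilon\}=O(G(T))\quad\text{for every }\varepsilon>0.$$
If $G$ is unbounded, one may require $o(G(T))$ instead. The bound $O(1)$ gives weak merging, and $o(T)$ gives almost weak merging. ♢

**Example 2** (Loss bounds). Require that $\sum_{t\le T}x_t^p=O(T^\beta)$, where $p>0$, $0\le\beta<1$, and $\beta>1-p/2$. ♢

**Example 3** (Speed in almost all periods). For $0<\gamma<1/2$, require that
$$\#\{t\le T\mid x_t>\varepsilon T^{-\gamma}\}=o(T)\quad\text{for every }\varepsilon>0.$$
Equivalently, $t^\gamma x_t\to0$ along a set of periods of density 1. Sandroni and Smorodinsky (1999) measure speed in this way. ♢

## 3. Characterization of the criteria

### 3.1 *Main result*

**Theorem 1.** *For a regular criterion $\mathcal E$, the following statements are equivalent.*

- (a) *Every countable union of $\mathcal E$-learnable sets is $\mathcal E$-learnable.*
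- (b) *Every $\mathcal E$-learnable set remains so when one probability measure is added.*
- (c) *If a Borel distribution $\pi$ over probability measures is concentrated on an $\mathcal E$-learnable set, then the mixture $\int\mu\,d\pi(\mu)$ $\mathcal E$-merges with $\pi$-almost every $\mu$.*
- (d) *$\mathcal E$ is closed under dispersal.*

*Moreover, take any priors $f_1,f_2,\dots$, any weights $w_k>0$ with sum 1, and any $\delta\in(0,1)$. There exist a prior $f$ and a probability measure $\chi$ with*
$$\mu_f=(1-\delta)\sum_kw_k\mu_{f_k}+\delta\chi\tag{1}$$
*such that, for every regular criterion $\mathcal E$ satisfying (d), $f$ $\mathcal E$-merges with every measure with which some $f_k$ $\mathcal E$-merges.*

By (1) and the Blackwell–Dubins theorem, the same prior also merges with every measure that is absolutely continuous with respect to some $\mu_{f_k}$.

**Corollary 1.** *Statements (a)–(c) hold for every criterion in Example 1. In Example 2, they hold if and only if $p\ge1$. They fail for every criterion in Example 3.*

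**Proof.** Let $P$ be a dispersal and suppose that $x\le1$. If $(Px)_t>2\varepsilon$, then $(P1_{\{x>\varepsilon\}})_t>\varepsilon$. Summing over $t\le T$ gives
$$\#\{t\le T\mid(Px)_t>2\varepsilon\}\le\varepsilon^{-1}\#\{t\le T\mid x_t>\varepsilon\}.\tag{2}$$
This proves (d) in Example 1. For $p\ge1$, Jensen's inequality gives $\sum_{t\le T}(Px)_t^p\le\sum_{t\le T}x_t^p$, which proves (d) in Example 2.

For the negative claims, take $0<\beta<1$. Let $x$ be the indicator of $\{\lceil n^{1/\beta}\rceil\mid n\ge1\}$, and let $y_t:=(\beta/2)t^{\beta-1}$. Then
$$\sum_{t\le T}y_t\le T^\beta/2\le\lfloor T^\beta\rfloor=\sum_{t\le T}x_t.$$
Since $x$ is an indicator and $y\le1$, the matrix in Lemma A.1 (Appendix A) is a dispersal that sends $x$ to $y$. In Example 2 with $p<1$, $x$ is acceptable and $y$ is not, because $1-p(1-\beta)>\beta$. The same is true in Example 3 with $\beta=1-\gamma$. □

### 3.2 *Necessity of dispersal*

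The first proposition generalizes the coin example in the Introduction. Every dispersal of an acceptable sequence is the mean of independent errors that are almost surely acceptable.

**Proposition 1.** *Let $\mathcal E$ be regular, let $x\in\mathcal E$ with $x\le1/2$, and let $P$ be a dispersal. There are independent random variables $X_t\in[0,1/2]$ such that $\mathbb E X_t=(Px)_t$ for all $t$ and $X=(X_t)_t\in\mathcal E$ almost surely.*

See Appendix B for the proof.

### 3.3 *A prior for all criteria*

**Proposition 2.** *Given $f_k$, $w_k$, and $\delta$ as in Theorem 1, there is a prior $f$ of the form (1) with the following property. For every $\mu$, for $\mu$-almost every infinite history, and for every $k$, there exist dispersals $P,Q$ and a finite constant $C$ such that*
$$e(f,\mu)\le25q\,Pe(f_k,\mu)+C\,Q\omega.\tag{3}$$

Here $P$, $Q$, and $C$ may depend on $\mu$, $k$, and the history. One consequence of (3) is easy to interpret. For all $n\le T$, the sum of the $n$ largest errors of $f$ up to period $T$ is at most $25q$ times the corresponding sum for $f_k$, plus $2Cn\omega_n$.

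I now describe the prior. For $m=0,1,\dots$, put $\lambda_m:=2^{-m}$. Choose a continuous function $\varphi_m:[0,1]\to[0,1]$ that equals 1 on $[\lambda_m/2,\lambda_m]$ and vanishes outside $(\lambda_m/4,2\lambda_m)$. At any point, at most three of these functions are positive.

There is one bettor for each triple $j=(k,s,m)$, with weight
$$c_j:=\frac{w_k}{q(m+1)(m+2)}.$$
The weights sum to 1. If the forecast after $h$ is $a\in\Delta(S)$, bettor $j$ places on state $s$ the stake
$$u_j(h,a):=\frac{\lambda_m}{32}\,\operatorname{sign}(d)\,\varphi_m(|d|),\qquad d:=f_k(h)[s]-a[s].\tag{4}$$
The stake is continuous in $a$. The bettor sides with $f_k$, but only when its disagreement with the forecast is of order $\lambda_m$. Against a prior $f$, her capital is
$$K_j(h_T):=\prod_{t\le T}\Bigl(1+u_j(h_{t-1},f(h_{t-1}))\bigl(1_{s_t}[s]-f(h_{t-1})[s]\bigr)\Bigr).\tag{5}$$
The prior is chosen, one history at a time, to satisfy (1) and to keep $\sum_jc_jK_j$ bounded. Appendix C shows that this is possible and that it implies (3).

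The sequence $\omega$ cannot be replaced by one of smaller order, either in Proposition 2 or in the last assertion of Theorem 1.

**Proposition 3.** *Let $r\ge0$ satisfy $r_t=o(\omega_t)$. There are two priors $f_0,f_1$ with the following property. For every prior $f$, there exist a measure $\mu$ and a criterion $\mathcal E$, containing $r$ and closed under dispersal, such that one of $f_0,f_1$ $\mathcal E$-merges with $\mu$ and $f$ does not.*

See Appendix D for the proof.

**Proof of Theorem 1.** If $\mathcal E$ is regular and closed under dispersal, and $e(f_k,\mu)\in\mathcal E$, then the right side of (3) belongs to $\mathcal E$. This proves the last assertion and shows that (d) implies (a). Singletons are learnable, so (a) implies (b).

Assume (b). Let $\pi$ be concentrated on a learnable set $M$, and let $\bar\mu$ be its mixture. Choose a prior $g$ that $\mathcal E$-merges with every member of $M\cup\{\bar\mu\}$. The event $\{e(g,\bar\mu)\in\mathcal E\}$ has $\bar\mu$-probability 1, so it has $\mu$-probability 1 for $\pi$-almost every $\mu$. Since
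$$e(f_{\bar\mu},\mu)\le e(g,\bar\mu)+e(g,\mu),$$
statement (c) follows.

Assume (c). Take $x\in\mathcal E$, scaled so that $x\le1/2$, and a dispersal $P$. Let $X$ be as in Proposition 1. Let $\mu_X$ be the product measure that gives $s'$ probability $1/2+X_t$ and $s''$ probability $1/2-X_t$ in period $t$. The prior that always gives $1/2$ to each of these states has error sequence $X$. Hence the distribution of $\mu_X$ is concentrated on a learnable set.

By independence, the mixture is the product measure with probabilities $1/2\pm(Px)_t$. Statement (c) therefore gives $|X-Px|\in\mathcal E$ almost surely. Since $Px\le X+|X-Px|$, we obtain $Px\in\mathcal E$. □

### 3.4 *Conditioning rules*

A *conditioning rule* (CR) is a finite partition of $H$. A CPS is *based on* a CR if it is constant on each class of the partition.

**Definition 5.** A measure $\mu$ is *$\mathcal E$-generated* by a countable family $\{\mathcal P_i\}_i$ of CRs if, for every $\varepsilon>0$, there is a CPS $g$ based on some $\mathcal P_i$ such that $(e(g,\mu)-\varepsilon)_+\in\mathcal E$, $\mu$-a.s.

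For weak and almost weak merging, the generated measures form Noguchi's sets $\mathrm{EG}(\{\mathcal P_i\}_i)$ and $\mathrm{AG}(\{\mathcal P_i\}_i)$. Indeed, his definitions bound the variation of $f_\mu$ within each class outside exceptional periods. Selecting one of these values in each class gives $g$. Conversely, distance at most $\varepsilon$ from $g$ bounds the variation by $2\varepsilon$.

Call $\mathcal E$ *qualitative* if $x\in\mathcal E$ whenever $(x-\varepsilon)_+\in\mathcal E$ for all $\varepsilon>0$. Equivalently, a bounded sequence $x$ is acceptable exactly when every indicator $1_{\{x>\varepsilon\}}$ is acceptable. Such a criterion only specifies which sets of periods may be exceptional, as in Example 1.

**Theorem 2.** *For a regular criterion $\mathcal E$, the following statements are equivalent.*

- (i) *A set of measures is $\mathcal E$-learnable if and only if all its members are $\mathcal E$-generated by one countable family of CRs.*
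- (ii) *$\mathcal E$ is qualitative.*

*Given the family of CRs, one prior serves for all regular qualitative criteria.*

**Proof.** The necessity part of (i) holds for every criterion, by Noguchi's argument. Given a prior $f$, compactness of $\Delta(S)$ yields for each $i$ a CPS $g_i$ with finitely many values that is uniformly within $1/i$ of $f$. Its level sets form a CR, and $(e(g_i,\mu)-1/i)_+\le e(f,\mu)$.

Assume (ii). I first check that $\mathcal E$ is closed under dispersal. Take $x\in\mathcal E$ with $x\le1$ and a dispersal $P$. Put $A:=\{x>1/n\}$ and $B:=\{Px>2/n\}$. By (2), the $i$th element of $B$ is no earlier than the $\lceil i/n\rceil$th element of $A$. Thus $1_B$ is a sum of $n$ postponements of $1_A$, and so $1_B\in\mathcal E$. As $n$ is arbitrary, $Px\in\mathcal E$.

Now apply Proposition 2 to the countably many CPSs that have rational values and are based on some $\mathcal P_i$. If $\mu$ is $\mathcal E$-generated, then for each $\varepsilon>0$ one of them has errors at most $2\varepsilon+x$, where $x\in\mathcal E$ almost surely. By (3), $(e(f,\mu)-50q\varepsilon)_+\in\mathcal E$ almost surely. Taking $\varepsilon=1/n$ for all $n$ gives $e(f,\mu)\in\mathcal E$. The prior $f$ does not depend on $\mathcal E$.

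If (ii) fails, there is $r\notin\mathcal E$, with $r\le1/q$, such that $(r-\varepsilon)_+\in\mathcal E$ for all $\varepsilon>0$. Consider all product measures whose period $t$ distribution is $\bar u\pm r_t(1_{s'}-1_{s''})$. They are $\mathcal E$-generated by the trivial partition. By Lemma A.3, no prior $\mathcal E$-merges with all of them. □

## 4. Application to repeated games

Consider an infinitely repeated finite game with perfect monitoring. A belief of player $i$ is a profile $\rho=(\rho_j)_{j\ne i}$ of behavior strategies of her opponents. It *$\mathcal E$-learns $\sigma_{-i}$ with $\sigma_i$* if, almost surely under the play of $(\sigma_i,\sigma_{-i})$,
$$\Bigl(\max_{j\ne i}\|\rho_j(h_{t-1})-\sigma_j(h_{t-1})\|\Bigr)_t\in\mathcal E.$$
Following Noguchi (2015), let a set correspondence $\Psi$ assign a set of opponents' strategy profiles to each $\sigma_i$. It is *$\mathcal E$-learnable* if one belief $\mathcal E$-learns every $\sigma_{-i}\in\Psi(\sigma_i)$ with $\sigma_i$, for every $\sigma_i$. Generation with $\sigma_i$ is defined as in Definition 5, under the play of $(\sigma_i,\sigma_{-i})$.

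**Theorem 3.** *For any beliefs $\rho^1,\rho^2,\dots$ of player $i$, there is a belief $\rho$ that $\mathcal E$-learns $\sigma_{-i}$ with $\sigma_i$ whenever some $\rho^k$ does. This holds simultaneously for all strategy profiles and all regular criteria that are closed under dispersal.*

*If $\mathcal E$ is regular and qualitative, then $\Psi$ is $\mathcal E$-learnable if and only if one countable family of CRs $\mathcal E$-generates every $\sigma_{-i}\in\Psi(\sigma_i)$ with $\sigma_i$, for every $\sigma_i$.*

**Proof.** Carry out the construction of Appendix C separately for each opponent. Take $S$ to be that opponent's action set, let forecasts and stakes depend on the whole game history, and omit the first term of (6), which is needed only for (1). A bettor's capital changes only through that opponent's action, so Step 1 of Appendix C still bounds it.

The remaining steps use only the fact that the opponent's mixed action is the conditional distribution of her next action. This is true under every strategy profile. Hence (3) holds for each opponent, and (C2) gives the first assertion. The second follows by the proof of Theorem 2. □

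## 5. Size of a learnable set

Let $\mathcal X$ be the space of bounded maps $H\to\mathbb R^S$ with the supremum norm, and let $\mathcal C\subset\mathcal X$ be the convex set of CPSs. As in Noguchi (2015), a set of measures is identified with the set of all their CPSs.

**Definition 6** (Anderson and Zame 2001). A universally measurable set $E\subseteq\mathcal C$ is *shy* if the following holds for every $c\in\mathcal C$, every $\eta>0$, and every neighborhood $U$ of $c$. There is a regular Borel probability measure $\nu$ with compact support in $(c+\eta(\mathcal C-c))\cap U$ such that $\nu(E+z)=0$ for all $z\in\mathcal X$. Subsets of such sets are also called shy.

**Theorem 4.** *Let $\mathcal E$ be any criterion, regular or not. All $\mathcal E$-learnable sets are shy if and only if some nonnegative sequence that tends to zero is not in $\mathcal E$.*

The failure of shyness comes from the next proposition.

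**Proposition 4.** *For every compact $K\subset\mathcal C$ of diameter at most $1/(2q)$, there is $z\in\mathcal X$ such that, for every $g\in K$, $g+z$ is a CPS and $\bar u$ weakly merges with $\mu_{g+z}$.*

The proof is in Appendix E. A translation $z$ is itself a function of the history, so it can estimate the unknown $g$ from past states and subtract the estimate. This is the principle of a self-tuning regulator (Åström and Wittenmark 1973). The estimator is a variant of Noguchi's frequency-based prior.

**Proof of Theorem 4.** Suppose that $\mathcal E$ contains all nonnegative sequences that tend to zero. Then the set $L$ of CPSs with which $\bar u$ weakly merges is $\mathcal E$-learnable. If $L$ were shy, Definition 6 would give a measure $\nu$ that vanishes on every translate of $L$ and has compact support $K$ of diameter at most $1/(2q)$. But Proposition 4 gives $K\subseteq L-z$, a contradiction.

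Conversely, let $r\notin\mathcal E$ tend to zero, and scale it so that $r\le1/q$. Fix a prior $f$, and let $E$ be the set of CPSs $g$ such that $f$ $\mathcal E$-merges with $\mu_g$. In the product topology, $g\mapsto\mu_g$ is weakly continuous and the error sequence is jointly Borel in $g$ and the history. Hence $E$ is Borel in that topology, and therefore in the norm topology.

Let $v_\zeta$ be as in Lemma A.3. Since $r_t\to0$, the map $\zeta\mapsto v_\zeta$ is continuous from $\{-1,1\}^{\mathbb N}$ to $\mathcal X$. Given $c$, $\eta$, and $U$, let $\nu$ be the distribution of $c+\eta'(\bar u+v_\zeta-c)$ under independent fair signs. For small $\eta'>0$, its support is compact and lies in the required set. Lemma A.3, applied to $\eta'r$, gives $\nu(E+z)=0$ for every $z$. □

**Corollary 2.** *For every nonempty countable family $\{\mathcal P_i\}_i$ of CRs, neither $\mathrm{EG}(\{\mathcal P_i\}_i)$ nor its complement is shy.*

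**Proof.** The CPS $\bar u$ is based on every CR, so $\mathrm{EG}(\{\mathcal P_i\}_i)$ contains the set $L$ above. For the complement, let $f$ weakly merge with all of $\mathrm{EG}(\{\mathcal P_i\}_i)$. Choose a CPS $g$ with $\|g(h)-f(h)\|\ge1/2$ for all $h$. A neighborhood of $g$ in $\mathcal C$ lies in the complement, and Definition 6 with $c=g$ shows that such a neighborhood is not shy. □

## 6. Concluding remarks

For regular criteria, closure under dispersal decides both whether theories can be combined and whether Bayesian updating learns all that can be learned. I close with three comments.

*Criteria that are not regular.* Theorem 1 does not classify these, although (C4) is close to necessary. For any criterion, statement (b) forces $\mathcal E$ to contain every square summable $x\ge0$. Indeed, after scaling so that $x\le1/4$, the product measures with probabilities $1/2$ and $1/2\pm x_t$ are equivalent (Kakutani 1948). A prior that $\mathcal E$-merges with both then gives $x\in\mathcal E$. In particular, (b) fails for every criterion of the form $x_t=O(r_t)$ with $0<r_t\to0$. Proposition 3 shows that $\omega$ is the right order when one prior must serve all criteria. I do not know the exact condition for an individual criterion that contains the square summable sequences but not $\omega$.

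*Merging.* Absolute continuity implies square summable errors (Shiryaev 1996, Section VII.6). By Theorem 4, the measures that are absolutely continuous with respect to a given prior therefore form a shy set. Together with Corollary 2, this gives a precise form to Noguchi's suggestion that merged sets are much smaller than weakly merged sets.

*No regret.* Noguchi (2015, Remark 5) asks how weak merging is related to no-regret properties. The prior constructed here is defined by a pathwise guarantee of that kind: no bettor in (4) gains more than a fixed amount in logarithmic capital. All its $\mathcal E$-merging properties follow from that guarantee.

## Appendix A

This appendix collects three lemmas.

**Lemma A.1.** *Let $x,y\ge0$ satisfy $\sum_{t\le T}y_t\le\sum_{t\le T}x_t$ for all $T$. There are numbers $\kappa(t,\tau)\ge0$, equal to zero for $\tau>t$, such that $\sum_\tau\kappa(t,\tau)=y_t$ and $\sum_t\kappa(t,\tau)\le x_\tau$.*

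**Proof.** Let $\bar x_t$ and $\bar y_t$ be the partial sums. Take $\kappa(t,\tau)$ to be the length of $[\bar y_{t-1},\bar y_t)\cap[\bar x_{\tau-1},\bar x_\tau)$. The claims follow from $\bar y_t\le\bar x_t$. □

Say that a number lies in *band $m$* if it belongs to $(2^{-m-1},2^{-m}]$.

**Lemma A.2.** *Suppose that $0\le z\le1$ and that, for every $m\ge0$, at most $C4^m\log(m+2)$ entries of $z$ lie in band $m$. Then $z\le C'(\omega+Q\omega)$ for some constant $C'$ and some postponement $Q$.*

**Proof.** Rank the positive entries in nonincreasing order. Suppose that $z_t$ has rank $n$ and lies in band $m$. Then $n\le2C4^m\log(m+2)$. If $4^m\ge n$, we have $z_t\le n^{-1/2}\le\omega_n$. Otherwise, $m\le\log n$, and
$$z_t^2\le4^{-m}\le2C\log(2+\log n)/n.$$
In both cases $z_t\le C'\omega_n$, with $C'$ depending only on $C$. If $n\ge t$, this gives $z_t\le C'\omega_t$. For each remaining $t$, put $Q(t,n):=1$, and let all other entries of $Q$ be zero. □

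**Lemma A.3.** *Let $\mathcal E$ be a criterion, and let $r\notin\mathcal E$ be bounded and nonnegative. For $\zeta\in\{-1,1\}^{\mathbb N}$, put*
$$v_\zeta(h_{t-1}):=\zeta_tr_t(1_{s'}-1_{s''}).$$
*Fix a prior $f$ and a map $g:H\to\mathbb R^S$. Under independent fair signs, there is probability zero that $g+v_\zeta$ is a CPS and $f$ $\mathcal E$-merges with $\mu_{g+v_\zeta}$.*

**Proof.** Draw $\zeta$, and generate a history from the CPS obtained by projecting each value of $g+v_\zeta$ onto $\Delta(S)$. Then $\zeta_t$ is independent of $(h_{t-1},\zeta_1,\dots,\zeta_{t-1})$. Let $A$ be the set of periods in which $\zeta_t$ equals the sign of $(g-f)(h_{t-1})[s']$, where zero counts as positive. The indicators $1_A(t)$ are independent and fair.

The event $\{r1_A\in\mathcal E\}$ is unaffected by finite changes in $A$, so its probability is 0 or 1. If it were 1, then by symmetry both $r1_A$ and $r1_{A^c}$ would almost surely belong to $\mathcal E$, and (C2) would give $r\in\mathcal E$. Hence the probability is 0. Whenever $g+v_\zeta$ is a CPS, the error sequence of $f$ is at least $r1_A$. The claim follows from (C1) and Fubini's theorem. □

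## Appendix B

**Proof of Proposition 1.** Draw independent indices $I_t\in\{0,1,\dots,t\}$ with $\Pr(I_t=\tau)=P(t,\tau)$ for $\tau\ge1$. Put $x_0:=0$ and $X_t:=x_{I_t}$. Then $\mathbb EX_t=(Px)_t$.

Fix $m$. Let $\tau_1<\tau_2<\cdots$ be the periods in which $x$ lies in band $m$, with $\tau_n:=\infty$ once the list is exhausted. Let $t_1<t_2<\cdots$ be the periods in which $X$ lies in band $m$. For $n\ge0$, let $Y_{m,n}$ be the number of periods $t_i$ that precede $\tau_{n+1}$.

In each of these periods, $I_t\in\{\tau_1,\dots,\tau_n\}$. The column sums of $P$ are at most 1, so $Y_{m,n}$ is a sum of independent indicators with total mean at most $n$. Consequently, $\mathbb E\exp(Y_{m,n})\le\exp(2n)$, and
$$\Pr(Y_{m,n}>3n+m)\le\exp(-n-m).$$
By the Borel–Cantelli lemma, there is almost surely an integer $C\ge0$ such that $Y_{m,n}\le3n+m+C$ for all $m,n$.

In each band $m$, set aside the first $m+C$ periods $t_i$. Every remaining period has the form $t_{m+C+3n+l}$ with $n\ge0$ and $l\in\{1,2,3\}$, and it is no earlier than $\tau_{n+1}$. In particular, $\tau_{n+1}$ is finite. For each $l$, match $t_{m+C+3n+l}$ with $\tau_{n+1}$ in every band. Different bands involve different rows and different columns, so this defines a postponement $Q_l$.

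Two numbers in the same band differ by a factor of at most 2. Hence
$$X\le2(Q_1x+Q_2x+Q_3x)+z,$$
where $z$ consists of the entries set aside. Lemma A.2 applies to $z$, and regularity gives $X\in\mathcal E$. □

## Appendix C

**Proof of Proposition 2.**

*Step 1: Construction of the prior.* Define the finite measure
$$\xi:=(1-\delta)\sum_kw_k\mu_{f_k}+(\delta/2)\mu_{\bar u}.$$
It gives positive mass to every finite history. I construct a strictly positive CPS $f$ such that
$$\Phi(h):=\frac{\xi(h)}{\mu_f(h)}+\frac\delta2\sum_jc_jK_j(h)\le1\quad\text{for all }h.\tag{6}$$

We have $\Phi(h_0)=1$. Suppose that $f$ has been defined on the proper initial segments of $h$. Let $\Phi_s(a)$ be the value of $\Phi(h*s)$ that results from the choice $f(h)=a$, with $\Phi_s(a):=\infty$ if $a[s]=0$. The series over $j$ converges uniformly in $a$, so $\Phi_s$ is a continuous map into $(0,\infty]$. Every bet is fair under $a$, and therefore
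$$\sum_{s:\,a[s]>0}a[s]\Phi_s(a)\le\Phi(h).$$
Thus each $a$ belongs to one of the closed sets $\{\Phi_s\le\Phi(h)\}$ with $s$ in the support of $a$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these $q$ sets have a common point. That point is strictly positive; let it be $f(h)$.

By (6), $\mu_f\ge(1-\delta)\sum_kw_k\mu_{f_k}$ on cylinders, and hence on all Borel sets. This gives (1). It also follows from (6) that $K_j\le2/(\delta c_j)$ everywhere.

*Step 2: Comparison with the true probabilities.* Fix $\mu$. Write $a_t:=f(h_{t-1})$, $p_t:=f_\mu(h_{t-1})$, and $u_{j,t}:=u_j(h_{t-1},a_t)$. For $j=(k,s,m)$, the process
$$K'_j(h_T):=\prod_{t\le T}\bigl(1-u_{j,t}(1_{s_t}[s]-p_t[s])\bigr)$$
is a positive $\mu$-martingale with initial value 1. So is $\sum_jc_jK_j'$, and its supremum $W\ge1$ is almost surely finite. Fix a history on which $W<\infty$.

Apply the inequality $\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to each factor of $K_jK'_j$. The realized states cancel, and for all $j$ and $T$ we obtain
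$$\sum_{t\le T}\bigl(u_{j,t}(p_t[s]-a_t[s])-2u_{j,t}^2\bigr)\le\log\frac{2W}{\delta c_j^2}.\tag{7}$$
Fix $k$ and $s$, and denote the right side by $L_m$. Then $0<L_m=O(\log(m+2))$.

*Step 3: One size of disagreement.* Put
$$x_t:=e_t(f_k,\mu),\qquad y_t:=|f_k(h_{t-1})[s]-a_t[s]|.$$
Let $x^m_t:=x_t$ if $x_t\ge\lambda_m/16$, and let $x^m_t:=0$ otherwise.

By (4), $u_{j,t}(p_t[s]-a_t[s])\ge|u_{j,t}|(y_t-x_t)$. Whenever the stake is nonzero, $y_t>\lambda_m/4$. In addition, $2|u_{j,t}|\le\lambda_m/16$ and $x_t\le x_t^m+\lambda_m/16$. The $t$th term of (7) is therefore at least
$$\frac{\lambda_m}{32}\varphi_m(y_t)\Bigl(\frac{\lambda_m}8-x_t^m\Bigr).$$
It follows that, for all $T$,
$$\lambda_m\sum_{t\le T}\varphi_m(y_t)\le8\sum_{t\le T}\varphi_m(y_t)x^m_t+\frac{256L_m}{\lambda_m}.\tag{8}$$

Among the periods in which $y_t$ lies in band $m$, set aside the first $\lceil256L_m4^m\rceil$, or all of them if there are fewer. Let $B_m$ be the set of those that remain. In band $m$ we have $\varphi_m(y_t)=1$ and $y_t\le\lambda_m$. Hence (8) gives
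$$\sum_{t\le T}y_t1_{B_m}(t)\le8\sum_{t\le T}\varphi_m(y_t)x_t^m\quad\text{for all }T.\tag{9}$$

*Step 4: The dispersal.* Apply Lemma A.1 to (9), and call the resulting numbers $\kappa_m(t,\tau)$. Note that $\kappa_m(t,\tau)>0$ implies $t\in B_m$ and $x_\tau\ge\lambda_m/16$. Define
$$P_s(t,\tau):=\sum_m\frac{\kappa_m(t,\tau)}{24x_\tau},$$
with $P_s(t,\tau):=0$ if $x_\tau=0$.

Column $\tau$ sums to at most $\frac13\sum_m\varphi_m(y_\tau)\le1$. If $t\in B_m$, row $t$ sums to at most $16y_t/(24\lambda_m)\le1$. All other rows vanish. Thus $P_s$ is a dispersal, and $y_t=24(P_sx)_t$ for $t\in\bigcup_mB_m$.

The entries of $y$ set aside in Step 3 satisfy the hypothesis of Lemma A.2. Therefore
$$y\le24P_sx+C_s(\omega+Q_s\omega)$$
for some constant $C_s$ and some postponement $Q_s$. Summing over $s$ and using the triangle inequality gives
$$e(f,\mu)\le x+24\sum_sP_sx+\sum_sC_s(\omega+Q_s\omega).$$
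The identity matrix is a dispersal, dispersals form a convex set, and $1+24q\le25q$. This proves (3). □

## Appendix D

**Proof of Proposition 3.**

*Step 1: The two priors.* Put $R(T):=\sum_{t\le T}r_t$, so that $R(4^n)=o(2^n\sqrt{\log n})$. Define
$$b_n:=(\log(n+2))^{1/4}\Bigl(\max\bigl\{1,\max_{m\le n}2^{-m}R(4^m)\bigr\}\Bigr)^{1/2}.$$
Then $b_n\ge1$ is nondecreasing, $b_n^2=o(\log n)$, and $R(4^n)=o(2^nb_n)$.

For $n\ge1$, let block $n$ consist of the periods in $(4^{n-1},4^n]$, and put $d_n:=\min\{1/4,2^{-n}b_n\}$. In block $n$, the prior $f_i$ gives probability $1/2+id_n$ to $s'$ and the rest to $s''$, for $i=0,1$. In period 1, both give $1/2$ to each of these states.

Divide the blocks into consecutive groups. Let group $l$ have $j_l$ blocks and end with block $n_l$. Since $b_n^2=o(\log n)$, we can let $j_l$ be nondecreasing and tend to infinity so slowly that $j_lb_{n_l}^2=o(\log n_l)$. For large $l$, we then have $n_l\le lj_l\le l\sqrt{n_l}$, so $n_l\le l^2$. Draw independent fair bits $\theta_l$, and let $\mu_\theta$ follow $f_{\theta_l}$ throughout group $l$.

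*Step 2: Any prior makes large errors.* Fix $f$. Let $F_l$ be the event that the average error of $f$ in block $n_l$ is at least $d_{n_l}/2$. Condition on the bits and states before group $l$. Let $\nu_0,\nu_1$ be the two possible distributions of the states within the group.

By the triangle inequality, every realization of those states makes $F_l$ occur for at least one value of $\theta_l$. The conditional probability of $F_l$ is thus at least $\frac12\sum\min\{\nu_0,\nu_1\}$. Each period of block $n$ contributes at most $4d_n^2$ to the relative entropy $D(\nu_1\Vert\nu_0)$, so $D(\nu_1\Vert\nu_0)\le3j_lb_{n_l}^2$. Now use the inequality
$$\sum\min\{\nu_0,\nu_1\}\ge\tfrac12\exp(-D(\nu_1\Vert\nu_0))$$
(Tsybakov 2009, Lemma 2.6). For large $l$, the conditional probability of $F_l$ is at least $n_l^{-1/2}/4\ge1/(4l)$. By the conditional Borel–Cantelli lemma, infinitely many $F_l$ occur almost surely.

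Hence there exist $\theta$ and $i$ such that, with positive $\mu_\theta$-probability, $F_l$ occurs for infinitely many $l$ with $\theta_l=i$.

*Step 3: The criterion.* The sequence $x:=e(f_i,\mu_\theta)$ is deterministic. Let $\mathcal E$ consist of the bounded sequences $y\ge0$ with
$$\sum_{t\le T}y_t=O\Bigl(1+R(T)+\sum_{t\le T}x_t\Bigr).$$
This criterion is closed under dispersal and contains both $r$ and $x$.

Suppose that $\theta_l=i$, and put $T:=4^{n_l}$. Since $x$ vanishes on group $l$, we have $\sum_{t\le T}x_t\le2^{1-j_l}2^{n_l}b_{n_l}$. The expression in parentheses is therefore $o(2^{n_l}b_{n_l})$. On $F_l$, for large $l$, the total error of $f$ up to $T$ is at least $\frac38\,2^{n_l}b_{n_l}$. Thus $f_i$ $\mathcal E$-merges with $\mu_\theta$ and $f$ does not. □

## Appendix E

**Proof of Proposition 4.**

*Step 1: Partitions.* Fix $g_0\in K$ and put $V:=K-g_0$. Every $v\in V$ takes values in
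$$B:=\Bigl\{y\in\mathbb R^S\Bigm|\sum_sy[s]=0,\ \|y\|\le1/(2q)\Bigr\}.$$
For each $i\ge1$, choose a finite $1/(3i)$-net of $V$. Choose a CR $\mathcal P_i$ on whose classes every member of the net varies by at most $1/(3i)$. Then every $v\in V$ varies by at most $1/i$ on each class. Finally, choose integers $n_i$ with
$$\#\mathcal P_i\,\exp(-n_i/(2i^2))\le2^{-i}.$$

*Step 2: The translation.* I define $\hat v:H\to B$ by induction on length. Along $h_T$, the residual of period $t\le T$ is
$$y_t:=1_{s_t}-\bar u+\hat v(h_{t-1}).$$
Let $i(h_T)$ be the largest $i\le T$ such that the class $\alpha\in\mathcal P_i$ of $h_T$ contains at least $n_i$ of $h_0,\dots,h_{T-1}$. For this $i$ and $\alpha$, average the residuals of the first $n_i$ periods $t$ with $h_{t-1}\in\alpha$. Let $\hat v(h_T)$ be a point of $B$ nearest to this average. If there is no such $i$, put $i(h_T):=0$ and $\hat v(h_T):=0$.

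For fixed $i$, the class of $h_T$ has fewer than $n_i$ earlier visits for at most $n_i\#\mathcal P_i$ values of $T$. Hence $i(h_T)\to\infty$ along every infinite history.

Put $z:=\bar u-\hat v-g_0$. For $g=g_0+v\in K$, the map $g+z=\bar u+v-\hat v$ is a CPS, by the definition of $B$.

*Step 3: Convergence.* Under $\mu_{g+z}$, the vectors $y_t-v(h_{t-1})$ are martingale differences with coordinates in $[-1,1]$. Call a class of $\mathcal P_i$ *bad* if it is visited at least $n_i$ times and the average of these differences over its first $n_i$ visits has norm greater than $1/i$. By the Azuma–Hoeffding inequality, applied at the successive visits, this event has probability at most $2q\exp(-n_i/(2i^2))$.

These probabilities are summable over $i$ and over classes, so almost surely only finitely many classes are bad. For large $T$, the average used at $h_T$ is then within $2/i(h_T)$ of $v(h_T)$. Since $v(h_T)\in B$,
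$$\|(g+z)(h_T)-\bar u\|=\|v(h_T)-\hat v(h_T)\|\le4/i(h_T)\to0.\qquad\square$$
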